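\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ult}{\mathrm{ult}}
\newcommand{\avg}{\mathrm{avg}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}

\begin{document}

\title{Optimal Ultimate and Average Tracking Errors\\ for Streaming Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a first-order algorithm can track the minimum of a smooth, strongly convex streaming cost whose first and second time derivatives and mixed derivative are bounded. For this class, Rostami, Moradian and Kia gave an ultimate error bound that is linear in the sampling period. We find the best dimension-free bound attainable by a deterministic algorithm, up to absolute constants and jointly in all parameters of the class. Unlike the existing bounds, ours benefits from the second time derivative of the cost. Even without using the mixed derivative, it is quadratic in the sampling period up to a squared logarithm, and we prove that this logarithm is necessary. We also determine the optimal time-averaged error, in which the logarithm and one factor of the condition number disappear. One accelerated gradient method attains both optima without knowing how fast the cost varies.
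\end{abstract}

\section{Introduction}

In control, signal processing and learning from data streams, a cost often changes before there is time to minimize it~\cite{survey}. A solver can then evaluate only a few gradients per sample, and its task is to follow the solution of
\begin{equation}\label{eq:opt}
\x^\star(t)=\arg\min_{\x\in\real^n}f(\x,t),\qquad t\in\real_{\ge0},
\end{equation}
at the times $t_k=k\delta$. We study costs that are $m$-strongly convex with $M$-Lipschitz gradient, and for which $\nabla_tf$, $\nabla_{\x t}f$ and $\nabla_{tt}f$ are bounded by $K_1$, $K_2$ and $K_3$. We write $\kappa=M/m$.

Rostami, Moradian and Kia~\cite[Theorem IV.1]{RMK} analyzed a Hessian-free prediction--update algorithm for this class. Their ultimate bound on the cost error is at least $2\kappa^2K_1\delta$, and the same bound appears in the extended version~\cite{RK}. The constants $K_2$ and $K_3$ enter it only through additional positive terms.

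Better bounds are known in terms of a single measure of variation. The minimizer moves by at most $K_2\delta/m$ per sample, so gradient descent stays within distance $O(\kappa K_2\delta/m)$ of it~\cite{Popkov,MBD}. Madden, Becker and Dall'Anese~\cite{MBD} replaced $\kappa$ by $\sqrt\kappa$ by running Nesterov's method on stale costs. They also proved a matching lower bound for gradient-span methods when only the motion of the minimizer is restricted. Prediction--correction under a computational budget is analyzed in terms of $K_2$ in~\cite{Musavi}. In terms of $K_1$, the regret bound of Zhao and Zhang~\cite{ZZ} gives an average error $O(K_1\delta)$ with order $\kappa$ gradients per sample. Kamijima, Marumo and Takeda~\cite{KMT2} showed that acceleration tolerates this kind of variation for costs that are merely convex. Higher orders in $\delta$ are obtained in~\cite{Simonetto,BCS,KMT1}, but they need bounds on third derivatives of the cost or on higher derivatives of $\x^\star(t)$, which the present class does not provide. These results do not tell us what a bound on $\nabla_{tt}f$ is worth, or what can be achieved when all three bounds hold together.

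This paper answers both questions. With one gradient per sample and $\kappa\ge2$, the optimal dimension-free ultimate cost error of deterministic algorithms is, up to absolute constants,
\begin{equation}\label{eq:intro1}
\min\Big\{\sqrt\kappa K_1\delta,\ \ \frac{\kappa K_2^2\delta^2}{m},\ \ \kappa^2K_3\delta^2\ln^2\Big(2+\frac{K_1}{\kappa^{3/2}K_3\delta}\Big)\Big\},
\end{equation}
and the optimal time-averaged error is
\begin{equation}\label{eq:intro2}
\min\Big\{\sqrt\kappa K_1\delta,\ \ \frac{\kappa K_2^2\delta^2}{m},\ \ \kappa K_3\delta^2\Big\}.
\end{equation}
We also treat any number of gradients per sample. The algorithm is Nesterov's method~\cite{Nesterov}, and the first two entries of each minimum are the counterparts of the results above. Our contribution is the third entry of each, together with lower bounds on costs that satisfy all the assumptions at once. The lower bounds allow the algorithm to use $\nabla_tf$, $\nabla_{\x t}f$ and past costs.

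\section{Preliminaries}

We fix the notation and the class of costs, and derive two properties of that class.

\subsection{Notation}
The Euclidean norm and its induced norms are written $\|\cdot\|$. We set $f_k=f(\cdot,t_k)$, $\x_k^\star=\x^\star(t_k)$ and $\phi=\nabla_tf$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. An $m$-strongly convex function $g$ with $M$-Lipschitz gradient satisfies~\cite{Nesterov}
\begin{equation}\label{eq:sc}
\tfrac m2\|\x-\y\|^2\le g(\x)-g(\y)-\nabla g(\y)^\top(\x-\y)\le\tfrac M2\|\x-\y\|^2 .
\end{equation}

\subsection{Assumptions on the streaming cost}
We use the conditions of~\cite{RMK}, with $0<m\le M$ and $K_1,K_2,K_3\in\real_{>0}$.

\begin{assump}[Curvature]\label{as:1}
The cost is twice continuously differentiable on $\real^n\times\real_{\ge0}$, and $mI\preceq\nabla_{\x\x}f\preceq MI$ everywhere.
\end{assump}

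\begin{assump}[Variation in time]\label{as:2}
Everywhere, $|\nabla_tf|\le K_1$, $\|\nabla_{\x t}f\|\le K_2$ and $|\nabla_{tt}f|\le K_3$.
\end{assump}

Let $\mathcal F_n$ be the set of such costs. We call $(A,B)\in\real_{\ge0}^2$ a \emph{drift pair} of $f$ if
\[
|\phi(\x,t)-\phi(\y,t)|\le A+B\|\x-\y\|\qquad\text{for all }\x,\y,t .
\]
Clearly $(0,K_2)$ is a drift pair. The next lemma gives others that do not involve $K_2$. It rests on the classical fact that bounded pure second derivatives place the first derivatives in the Zygmund class~\cite{Zygmund}, followed by the dyadic argument behind Marchaud's inequality~\cite[Ch.~2]{DL}.

\begin{lem}[Spatial regularity of the time derivative]\label{lem:pair}
For $f\in\mathcal F_n$ and every integer $J\ge0$, $(2^{1-J}K_1,\ J\sqrt{2MK_3})$ is a drift pair.
\end{lem}
\begin{proof}
For $\sigma>0$, the value $\phi(\x,t)$ differs from $(f(\x,t+\sigma)-f(\x,t))/\sigma$ by at most $K_3\sigma/2$. At any time, a second difference of $f$ with spatial increment $\bh$ lies in $[0,M\|\bh\|^2]$. Hence
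\[
|\phi(\x+2\bh,t)-2\phi(\x+\bh,t)+\phi(\x,t)|\le\inf_{\sigma>0}\Big(\frac{M\|\bh\|^2}{\sigma}+2K_3\sigma\Big)=2\sqrt{2MK_3}\,\|\bh\| .
\]
Let $d_j=2^{-j}(\phi(\x+2^j\bh,t)-\phi(\x,t))$. The last inequality with increment $2^j\bh$ gives $|d_{j+1}-d_j|\le\sqrt{2MK_3}\|\bh\|$. Since $|d_J|\le2^{1-J}K_1$, summing over $j<J$ gives the required bound on $|d_0|$.
\end{proof}

\begin{lem}[Motion of the minimizer]\label{lem:move}
Let $(A,B)$ be a drift pair of $f\in\mathcal F_n$, let $\sigma\ge0$, and put $X=\|\x^\star(t+\sigma)-\x^\star(t)\|$. Then
\[
BX\le A+\sigma B^2/m,\qquad mX^2\le2\sigma A+\sigma^2B^2/m .
\]
\end{lem}
\begin{proof}
Adding the lower bounds in~\eqref{eq:sc} at the two minimizers gives
\[
mX^2\le\int_t^{t+\sigma}\big[\phi(\x^\star(t),s)-\phi(\x^\star(t+\sigma),s)\big]ds\le\sigma(A+BX).
\]
With $b=\sigma B^2/m$, this yields $(BX)^2\le b(A+BX)$. If $BX>A+b$, then $(BX)^2>(A+b)BX\ge b(A+BX)$, a contradiction. This proves the first claim, and substituting it in the display proves the second.
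\end{proof}

\section{Objective statement}

An \emph{oracle call} at $(\y,t)$ returns $f$, $\nabla_tf$, $\nabla_\x f$ and $\nabla_{\x t}f$ at that point. An \emph{algorithm with budget $p$}, where $p\ge1$ is an integer, is a deterministic rule that at each sample $k\ge1$ makes at most $p$ adaptive calls, at any points and any times $t\le t_k$, and then outputs $\x_k$. It may know all the parameters, and its memory and computation are unrestricted. Algorithms 1 and 2 of~\cite{RMK} have budgets $2$ and $3$.

Let $e_k=f_k(\x_k)-f_k(\x_k^\star)$. Our objective is to determine the dimension-free minimax errors
\[
\mathcal E_\ult=\sup_n\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_n}\ \limsup_{k\to\infty}e_k,\qquad
\mathcal E_\avg=\sup_n\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_n}\ \limsup_{k\to\infty}\frac1k\sum_{j=1}^ke_j .
\]
The answers involve the quantities
\[
\tau=\delta\Big(1+\frac{\sqrt\kappa}{p}\Big),\qquad\Lambda=\frac{K_1}{\kappa K_3\tau},\qquad\nu=\ln(1+\sqrt\Lambda).
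\]
Here $\tau$ is the time an accelerated method needs to reduce its error by a constant factor. Define
\begin{equation}\label{eq:Phi}
\Phi_\ult=\min\Big\{\frac{K_2^2\tau^2}{m},\ \kappa K_3\tau^2\nu^2\Big\},\qquad
\Phi_\avg=\min\Big\{K_1\tau,\ \frac{K_2^2\tau^2}{m},\ K_3\tau^2\Big\}.
\end{equation}
The number $\nu^2$ is within absolute factors of $\min\{\Lambda,\ln^2(2+\Lambda)\}$. So for $p=1$ these two expressions have the orders~\eqref{eq:intro1} and~\eqref{eq:intro2}.

\section{First-order algorithm}\label{sec:upper}

Algorithm~\ref{alg} is Nesterov's constant-step method~\cite{Nesterov}, applied to the current cost and never restarted. It uses only $m$, $M$ and $p$ gradients per sample. We put
\[
q=\kappa^{-1/2},\qquad r=(1-q)^p\le e^{-p/\sqrt\kappa},\qquad\tau_0=\delta/(1-r).
\]
Since $r\le1/(1+pq)$, we have $\tau_0\le\tau$. Moreover,
\begin{equation}\label{eq:sums}
\delta\sum_{l\ge1}r^l=r\tau_0,\qquad\delta^2\sum_{l\ge1}l\,r^l=r\tau_0^2 .
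\end{equation}

\begin{algorithm}[t]
\caption{Accelerated tracking with $p$ gradients per sample}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\x=\bv=\bv_0=\x_0\in\real^n$
\For{$k=1,2,\dots$}
\For{$i=1,\dots,p$}
\State $\y\gets(\x+q\bv)/(1+q)$ \Comment{prediction}
\State $\x\gets\y-\frac1M\nabla f_k(\y)$,\quad $\bv\gets(1-q)\bv+q\y-\frac qm\nabla f_k(\y)$ \Comment{update}
\EndFor
\State $\x_k=\x$,\quad $\bv_k=\bv$
\EndFor
\end{algorithmic}
\end{algorithm}

We first convert any drift pair into a tracking bound. The potential is the standard one~\cite{AST}. As in~\cite{KMT2}, its comparison point is held fixed while the cost changes.

\begin{lem}[Tracking bound for a drift pair]\label{lem:track}
If $(A,B)$ is a drift pair of $f\in\mathcal F_n$, then Algorithm~\ref{alg} satisfies, for $k\ge1$,
\[
e_k\le3\Big(\frac{1+r}2\Big)^ke_0+6rW,\qquad W=A\tau+\frac{B^2\tau^2}{m}.
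\]
\end{lem}
\begin{proof}
Consider one inner step $(\x,\bv)\mapsto(\x^+,\bv^+)$ on a cost $g$. Let $\bd=\nabla g(\y)$ and $\bar\bv=(1-q)\bv+q\y$. For any $\bu$, inequality~\eqref{eq:sc} and $q^2/m=1/M$ give
\begin{align*}
g(\x^+)&\le g(\y)-\tfrac1{2M}\|\bd\|^2,\\
g(\y)&\le(1-q)\big[g(\x)+\bd^\top(\y-\x)\big]+q\big[g(\bu)+\bd^\top(\y-\bu)-\tfrac m2\|\y-\bu\|^2\big],\\
\tfrac m2\|\bv^+-\bu\|^2&\le\tfrac m2\big[(1-q)\|\bv-\bu\|^2+q\|\y-\bu\|^2\big]-q\,\bd^\top(\bar\bv-\bu)+\tfrac1{2M}\|\bd\|^2 .
\end{align*}
In the sum of these inequalities, the terms linear in $\bd$ total $(1-q)\bd^\top(\y-\x+q(\y-\bv))=0$. Therefore
\[
g(\x^+)-g(\bu)+\tfrac m2\|\bv^+-\bu\|^2\le(1-q)\big[g(\x)-g(\bu)+\tfrac m2\|\bv-\bu\|^2\big].
\]
Let $V_j(\bu)=f_j(\x_j)-f_j(\bu)+\frac m2\|\bv_j-\bu\|^2$ and $\Delta_j=f_{j+1}-f_j$. After $p$ steps on $f_{j+1}$ we have $V_{j+1}(\bu)\le r[V_j(\bu)+\Delta_j(\x_j)-\Delta_j(\bu)]$. Iterating with $\bu=\x_k^\star$ gives
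\begin{equation}\label{eq:unroll}
e_k\le r^kV_0(\x_k^\star)+\sum_{j=0}^{k-1}r^{k-j}\big[\Delta_j(\x_j)-\Delta_j(\x_k^\star)\big].
\end{equation}

For the first term, use $f_0(\x_0)-f_0(\bu)\le e_0-\frac m2\|\bu-\x_0^\star\|^2$ and $\frac m2\|\x_0-\bu\|^2\le2e_0+m\|\bu-\x_0^\star\|^2$. With Lemma~\ref{lem:move}, these give
\begin{equation}\label{eq:V0}
V_0(\x_k^\star)\le3e_0+k\delta A+k^2\delta^2B^2/(2m).
\end{equation}
Since $kr^k\le\sum_{l=1}^kr^l$ and $k^2r^k/2\le\sum_{l=1}^kl\,r^l$, we get $r^kV_0(\x_k^\star)\le3r^ke_0+rW$ from~\eqref{eq:sums}.

For the sum, $B\|\x_j-\x_j^\star\|\le B\sqrt{2e_j/m}\le e_j/(2\tau_0)+B^2\tau_0/m$. The triangle inequality and Lemma~\ref{lem:move} then give
\[
\Delta_j(\x_j)-\Delta_j(\x_k^\star)\le\delta\big(A+B\|\x_j-\x_k^\star\|\big)\le\delta\Big[\frac{e_j}{2\tau_0}+2A+\frac{B^2}{m}\big(\tau_0+(k-j)\delta\big)\Big].
\]
By~\eqref{eq:sums} and~\eqref{eq:unroll}, it follows that $e_k\le Y_k+3rW$ for $k\ge0$, where
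\[
Y_k=3r^ke_0+\frac{1-r}2\sum_{j<k}r^{k-j}e_j,\qquad Y_0=3e_0 .
\]
Finally, $Y_{k+1}\le rY_k+\frac{1-r}2e_k\le\frac{1+r}2Y_k+\frac{1-r}2\,3rW$. Hence $Y_k\le3(\frac{1+r}2)^ke_0+3rW$, which proves the lemma.
\end{proof}

\begin{thm}[Convergence of Algorithm~\ref{alg}]\label{thm:ult}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for all $n,p,k\ge1$ and $\delta>0$,
\[
f(\x_k,t_k)-f(\x_k^\star,t_k)\le3\Big(\frac{1+r}2\Big)^ke_0+252\,r\,\Phi_\ult .
\]
\end{thm}
\begin{proof}
The pair $(0,K_2)$ gives $W=K_2^2\tau^2/m$ in Lemma~\ref{lem:track}. The pairs of Lemma~\ref{lem:pair} give
\[
W=2\kappa K_3\tau^2\,(2^{-J}\Lambda+J^2).
\]
If $\Lambda\le1$, take $J=0$; concavity of the logarithm gives $\Lambda\le(\nu/\ln2)^2$. If $\Lambda>1$, then $\nu\ge\ln2$, and we take $J=\lceil\log_2\Lambda\rceil\le3\nu/\ln2$. In both cases $2^{-J}\Lambda+J^2\le10(\nu/\ln2)^2\le21\nu^2$. Thus some drift pair has $W\le42\Phi_\ult$.
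\end{proof}

The average error obeys a smaller bound. Its proof charges large errors to decreases of $\phi(\x^\star(t),t)$, the slope of the optimal value. This slope is bounded, so the charges telescope.

\begin{thm}[Average error of Algorithm~\ref{alg}]\label{thm:avg}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
\limsup_{k\to\infty}\frac1k\sum_{j=1}^ke_j\le r\min\Big\{12K_1\tau,\ \frac{6K_2^2\tau^2}{m},\ 8K_3\tau^2\Big\}\le12\,r\,\Phi_\avg .
\]
\end{thm}
\begin{proof}
The first two bounds follow from Lemma~\ref{lem:track} with the pairs $(2K_1,0)$ and $(0,K_2)$. For the third, let $i=\lceil2/(1-r)\rceil$ and $\sigma=i\delta$, so that $2\tau_0\le\sigma\le3\tau_0$. Put $a_j=\phi(\x_j^\star,t_j)$ for $j\ge0$, and $a_j=K_1$ for $j<0$.

Let $j\ge i$. The function $t\mapsto f(\x_j,t)-f(\x_{j-i}^\star,t)$ is nonnegative at $t_j-\sigma$ and at most $e_j$ at $t_j$. By the mean value theorem, $\phi(\x_j,\xi)-\phi(\x_{j-i}^\star,\xi)\le e_j/\sigma$ for some $\xi\in(t_j-\sigma,t_j)$. Since $\phi$ is $K_3$-Lipschitz in time,
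\[
\phi(\x_j,t)\le e_j/\sigma+a_{j-i}+K_3(t-t_j+\sigma),\qquad t\ge t_j .
\]
This holds trivially for $0\le j<i$ as well. Also $\phi(\x_k^\star,t)\ge a_k-K_3(t_k-t)$ for $t\le t_k$. For $j<k$, integrating both inequalities over $[t_j,t_{j+1}]$ gives
\[
\Delta_j(\x_j)-\Delta_j(\x_k^\star)\le\delta\big[e_j/\sigma+a_{j-i}-a_k+K_3\big(\sigma+(k-j)\delta\big)\big].
\]
Insert this in~\eqref{eq:unroll} and sum over $k=1,\dots,T$. By~\eqref{eq:V0}, the initial terms contribute at most a number independent of $T$. So do the slopes, because
\[
\sum_{l=1}^Tr^l\sum_{k=l}^T(a_{k-l-i}-a_k)\le2K_1\sum_{l\ge1}(l+i)r^l<\infty .
\]
Evaluating the other terms by~\eqref{eq:sums}, we obtain
\[
\sum_{k=1}^Te_k\le\frac12\sum_{k=0}^Te_k+4rK_3\tau_0^2\,T+O(1)\qquad(T\to\infty).
\]
Rearranging and dividing by $T$ gives the claim.
\end{proof}

\begin{rem}[Tracking without a bound on the mixed derivative]
{\rm The $K_3$ bounds above do not use $K_2$. For fixed $m,M,K_1,K_3$ and $p$, the ultimate error is therefore $O(\delta^2\ln^2(1/\delta))$ and the average error is $O(\delta^2)$ as $\delta\to0$, uniformly in $K_2$. No bound on the speed of the minimizer is needed.}
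\end{rem}

\section{Limits of first-order algorithms}

We now show that neither theorem of Section~\ref{sec:upper} can be improved in order.

\begin{thm}[Optimal tracking errors]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m,K_1,K_2,K_3,\delta>0$, $\kappa\ge2$ and $p\ge1$,
\begin{align*}
c\,e^{-Cp/\sqrt\kappa}\,\Phi_\ult&\le\mathcal E_\ult\le252\,e^{-p/\sqrt\kappa}\,\Phi_\ult,\\
c\,e^{-Cp/\sqrt\kappa}\,\Phi_\avg&\le\mathcal E_\avg\le12\,e^{-p/\sqrt\kappa}\,\Phi_\avg .
\end{align*}
In particular, for $p\le3\sqrt\kappa$, the errors $\mathcal E_\ult$ and $\mathcal E_\avg$ equal $\Phi_\ult$ and $\Phi_\avg$ up to absolute constants.
\end{thm}

The upper bounds are Theorems~\ref{thm:ult} and~\ref{thm:avg}. The lower bounds need three lemmas and some conventions.

Replacing $f(\x,t)$ by $f(\x,\delta t)/m$, and rescaling the parameters accordingly, divides the errors and both expressions in~\eqref{eq:Phi} by $m$. So we assume $m=\delta=1$ and $M=\kappa\ge2$. Put
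\[
\mu=3/2,\qquad L=\kappa/8,\qquad\ell=\lceil\tau\rceil .
\]
Then $\mu/L\le6$ and $\ell p\le2(p+\sqrt\kappa)$. Fix three smooth functions on $\real$:
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$;
\item $\beta$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and has support in $(-\frac12,\frac12)$;
\item $h$ is odd, $0\le h'\le1$, $h(s)=s$ on $[-1,1]$, and $h=2$ on $[4,\infty)$.
\end{itemize}
For $0<\eta\le1$ and $R>0$, let $\varphi_{\eta,R}(\x)=\chi(\eta\ln(\|\x\|/R))$, with value $1$ at the origin. This smooth function equals $1$ for $\|\x\|\le R$ and vanishes for $\|\x\|\ge Re^{1/\eta}$. In every dimension,
\begin{equation}\label{eq:cut}
\|\x\|\,\|\nabla\varphi_{\eta,R}(\x)\|+\|\x\|^2\|\nabla^2\varphi_{\eta,R}(\x)\|\le C\eta .
\end{equation}

\subsection{Reduction to subspaces}
A \emph{template of radius $R>0$} is a function $G\in C^2(\real^d\times\real)$ such that, everywhere,
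\begin{gather}
-\tfrac18I\preceq\nabla_{\z\z}G\preceq(L+\tfrac18)I,\qquad\|\nabla_\z G(0,t)\|\le R,\label{eq:G1}\\
|\nabla_tG|\le K_1/4,\qquad\|\nabla_{\z t}G\|\le K_2/4,\qquad|\nabla_{tt}G|\le K_3/4 .\label{eq:G2}
\end{gather}
Let $\z^\star(t)$ minimize the strongly convex function $\frac\mu2\|\z\|^2+G(\z,t)$. Then $\|\z^\star(t)\|\le R/(\mu-\frac18)<R$.

A \emph{span run} is a sequence of subspaces $\mathcal V_k\subseteq\real^d$ that starts from $\{0\}$ at a negative index. Each $\mathcal V_k$ arises from $\mathcal V_{k-1}$ by at most $p$ operations of the following kind: choose $\z$ in the current subspace and $t\le k$, and adjoin $\nabla_\z G(\z,t)$ and $\nabla_{\z t}G(\z,t)$.

The next lemma repeats a template forever in a fixed dimension. It uses the resisting oracle of Nemirovski and Yudin~\cite{NY} and, as in~\cite{CDHS}, composition with a bounded map.

\begin{lem}[Repetition of a template]\label{lem:embed}
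For each $R>0$ there is an integer $S\ge1$, depending only on $R,\kappa,K_1,K_2,K_3$, with the following property. Let $G$ be a template of radius $R$, let $T\ge1$ be an integer, and let $n\ge d+(p+1)(T+2S)$. Split time into consecutive episodes, each with a local clock running from $-S$ to $T+S$. For every algorithm with budget $p$ there is $f\in\mathcal F_n$ such that each episode has a span run with
\[
e_k\ge\tfrac12\dist(\z^\star(k),\mathcal V_k)^2\qquad\text{at the local times }k=0,\dots,T .
\]
\end{lem}
\begin{proof}
\emph{The cost in one episode.} Let $\pi(\x)=\varphi_{\eta,R}(\x)\x$, where $\eta=c/\kappa$ with $c$ small. Its Jacobian is symmetric with eigenvalues in $[-C\eta,1]$, so it has norm at most $1$. Its second derivative vanishes for $\|\x\|\le R$ and has norm at most $C\eta/\|\x\|$ elsewhere. For $U\in\real^{n\times d}$ with $U^\top U=I$, put
\[
F(\x,t)=G(U^\top\pi(\x),t)-G(0,t).
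\]
By~\eqref{eq:G1}, $\|\nabla_\z G(\z,t)\|\le R+\kappa\|\z\|$. The chain rule writes $\nabla_{\x\x}F$ as a sum of two matrices. The first obeys the Hessian bounds in~\eqref{eq:G1}. The second is nonzero only for $\|\x\|>R$, where its norm is at most $C\eta(R+\kappa\|\x\|)/\|\x\|\le\frac18$. Thus $-\frac14I\preceq\nabla_{\x\x}F\preceq(L+\frac14)I$.

The function $F$ satisfies Assumption~\ref{as:2} with constants $K_i/2$. Since $\|\pi\|\le Re^{1/\eta}$, both $|F|$ and $\|\nabla_\x F\|$ are bounded in terms of $R$ and $\kappa$ alone. In local time, define
\[
f(\x,t)=\tfrac\mu2\|\x\|^2+\Theta(t)F(\x,t),\qquad\Theta(t)=\chi(-t/S)\,\chi((t-T)/S).
\]
Its Hessian lies between $I$ and $\kappa I$, because $\mu-\frac14\ge1$ and $\mu+L+\frac14\le\kappa$. Since $|\Theta'|,|\Theta''|\le C/S$, Assumption~\ref{as:2} holds once $S$ is large in terms of $R,\kappa,K_1,K_2,K_3$. The function $\Theta$ vanishes with all its derivatives at both ends of the episode. So episodes with arbitrary matrices $U$ join into a member of $\mathcal F_n$.

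For $0\le t\le T$ the minimizer is $U\z^\star(t)$, since $\pi$ is the identity near that point. Hence $e_k\ge\frac12\|U^\top\x_k-\z^\star(k)\|^2$ for $0\le k\le T$.

\emph{The choice of $U$.} We build the isometry $U$ while the algorithm runs. At each moment it is defined on a subspace $\mathcal V$, initially $\{0\}$. Whenever a unit vector orthogonal to $\mathcal V$ is adjoined, we map it to a unit vector orthogonal to $U\mathcal V$ and to all queries and outputs made so far in the episode. The bound on $n$ makes this possible. At the end of the episode we complete $U$ by the same rule.

For any query or output $\y$, the final vector $U^\top\y$ therefore lies in the subspace that was current when $\y$ was produced, and it is already determined at that moment. The same holds for its multiple $\z=U^\top\pi(\y)$. To answer a call at $(\y,t)$ in the present episode, adjoin $\nabla_\z G(\z,t)$ and $\nabla_{\z t}G(\z,t)$ to $\mathcal V$. The full answer is then determined, whatever the later extensions are. Calls to earlier episodes are answered from the cost already fixed there. This produces a span run with $U^\top\x_k\in\mathcal V_k$, as required.
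\end{proof}

\subsection{The quadratic part of the cost}
The following auxiliary estimate is a block form of the classical polynomial lower bound for quadratics~\cite{NY}. Its proof applies the Bernstein--Walsh argument~\cite{Ransford} to a determinant. Let
\[
\theta=\frac{\sqrt{\mu+L}-\sqrt\mu}{\sqrt{\mu+L}+\sqrt\mu}.
\]
Since $1/\theta\le(1+2\sqrt{\mu/L})^2\le e^{14/\sqrt\kappa}$, we have
\begin{equation}\label{eq:theta}
\theta^{1+3\ell p}\ge c\,e^{-Cp/\sqrt\kappa}.
\end{equation}
Given a square matrix $H\succeq0$ and a vector $\bb$, let $H_N$ be block diagonal with $N$ copies of $H$. Let $\bb_i$ equal $\bb$ in block $i$ and zero elsewhere, and put $\w_i^\circ=(\mu I+H_N)^{-1}\bb_i$.

\begin{lem}[Approximation from few products]\label{lem:krylov}
For each integer $D\ge1$ there are a diagonal matrix $0\preceq H\preceq LI$ and a unit vector $\bb$ such that the following holds for all $N\ge1$. Suppose $\mathcal W$ arises from $\operatorname{span}\{\bb_1,\dots,\bb_N\}$ by adjoining, at most $D$ times, a vector $H_N\w$ with $\w$ in the current subspace. Then
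\[
\max_{1\le i\le N}\dist(\w_i^\circ,\mathcal W)\ge\theta^{1+D/N}/(4\mu).
\]
\end{lem}
\begin{proof}
Let $\lambda(\zeta)=\mu(1-\theta\zeta)(1-\theta/\zeta)/(1-\theta)^2$. It maps the unit circle onto $[\mu,\mu+L]$, and $\lambda(\theta)=0$. Let $\omega$ be the image under this map of the Poisson probability measure at the point $\theta$. Since $\ln|1-\theta\zeta|$ is harmonic on the closed disc,
\begin{equation}\label{eq:pot1}
\int\ln\lambda\,d\omega=\ln\big(\mu(1+\theta)^2\big)\le\ln(4\mu).
\end{equation}
If $g$ is a polynomial of degree at most $j$ with $g(0)=1$, then $\zeta^jg(\lambda(\zeta))$ is a polynomial in $\zeta$. Its log-modulus is subharmonic, so
\begin{equation}\label{eq:pot2}
\int\ln|g|\,d\omega\ge j\ln\theta .
\end{equation}
By Carath\'eodory's theorem, some probability measure with finitely many atoms $\lambda_a\in[\mu,\mu+L]$ and weights $\omega_a$ has the same moments of orders $-2,\dots,2D$ as $\omega$. Take $H=\operatorname{diag}(\lambda_a-\mu)$ and $\bb=(\sqrt{\omega_a})_a$.

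We represent the vector with blocks $g_i(\mu I+H)\bb$ by the column $(g_i(\lambda))_{i=1}^N$. Adjoining $H_N\w$ is the same as adjoining $(\mu I+H_N)\w$, which corresponds to multiplication by $\lambda$. Allowing $\w=0$, we may assume there are exactly $D$ steps. The $N+D$ generators of $\mathcal W$ are then the columns of a polynomial matrix $\Gamma$ of degree at most $D$, with
\[
\Gamma(\lambda)=E+\lambda\Gamma(\lambda)Z,\qquad E=[\,I_N\ \ 0\,],
\]
where $Z$ is constant and strictly upper triangular. Thus $\Gamma=E(I-\lambda Z)^{-1}$ and $\det(I-\lambda Z)=1$.

The points of $\mathcal W$ nearest to $\w_1^\circ,\dots,\w_N^\circ$ are represented by the columns of $\Gamma X$ for a constant matrix $X$. Let $\mathbf r_i(\lambda)$ be the columns of $I_N-\lambda\Gamma X$, and let $g(\lambda)$ be its determinant. By Sylvester's determinant identity,
\[
g(\lambda)=\det\big(I_{N+D}-\lambda XE(I-\lambda Z)^{-1}\big)=\det\big(I_{N+D}-\lambda(Z+XE)\big).
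\]
So $g(0)=1$ and $\deg g\le N+D$. The matching of moments gives $\dist(\w_i^\circ,\mathcal W)^2=\int\|\mathbf r_i\|^2\lambda^{-2}d\omega$. Jensen's inequality, Hadamard's inequality $|g|\le\prod_i\|\mathbf r_i\|$, and~\eqref{eq:pot1}--\eqref{eq:pot2} now yield
\[
\sum_{i=1}^N\ln\dist(\w_i^\circ,\mathcal W)\ge\int\ln|g|\,d\omega-N\ln(4\mu)\ge(N+D)\ln\theta-N\ln(4\mu).
\]
Dividing by $N$ finishes the proof.
\end{proof}

\subsection{Fast motion with a small second time derivative}
For the ultimate error we need two scalar costs. The first moves a coordinate quickly past $J$ positions, each of which will activate one quadratic block. The second hides a coordinate until time $0$, which will prevent the algorithm from solving the blocks in advance. In the next lemma, subscripts on functions denote partial derivatives.

\begin{lem}[Two scalar costs]\label{lem:scalar}
For every $\rho>0$ and integer $J\ge1$ there are $P,Q\in C^2(\real^2)$ with the following properties.
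\begin{enumerate}
\item[(a)] Each $g\in\{P,Q\}$, as a function of $(s,t)$, satisfies $\sup_t|g_s(0,t)|<\infty$ and
\[
0\le g_{ss}\le L,\qquad|g_t|\le\frac{C\rho^2e^{2J}}{\ell},\qquad|g_{st}|\le\frac{C\rho}{\ell},\qquad|g_{tt}|\le\frac{C\rho^2}{\kappa J^2\ell^2}.
\]
\item[(b)] For $0\le t\le2J\ell$, the point $s=\rho t/\ell$ satisfies $\mu s+P_s(s,t)=0$.
\item[(c)] $Q_s(0,t)=Q_{st}(0,t)=0$ for $t\le0$, and $\mu\rho+Q_s(\rho,t)=0$ for $t\ge J\ell$.
\end{enumerate}
\end{lem}
\begin{proof}
For $a>0$ and $\xi\in\real^2$, define
\[
\Pi(\xi)=\xi_1\xi_2\,\varphi_{1/J,4a}(\xi),\qquad\Omega(\xi)=a^2\int_0^{\|\xi\|/a}h(s)\,ds .
\]
The function $\Pi$ is a truncated form of the classical example $\xi_1\xi_2\ln\|\xi\|$ of an unbounded mixed derivative. By~\eqref{eq:cut}, with an absolute constant $C_1$,
\[
|\Pi_{11}|,|\Pi_{22}|\le C_1/J,\qquad|\Pi_{12}|\le C,\qquad\|\nabla\Pi\|\le Cae^J .
\]
Also $\Pi_{11}=0$ for $\|\xi\|\le4a$. The function $\Omega$ equals $\|\xi\|^2/2$ for $\|\xi\|\le a$, and $\|\nabla\Omega\|\le2a$. Its Hessian has eigenvalues $h'(\|\xi\|/a)$ and $a\,h(\|\xi\|/a)/\|\xi\|$. These lie in $[0,1]$, and in $[0,\frac12]$ when $\|\xi\|\ge4a$.

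Set
\[
C_0=\max\{2,4C_1\},\qquad B=\frac{\mu\rho}{\ell},\qquad v=\frac{C_0B}{LJ},\qquad a=2J\rho+2J\ell v .
\]
Since $J\ell v=C_0\mu\rho/L\le6C_0\rho$, we have $a\le CJ\rho$. Define
\[
P(s,t)=\frac L2\Big(\frac{s^2}2-\Omega(s,vt)\Big)-\frac Bv\,\Pi(s,vt).
\]
The first term contributes a number in $[0,L/2]$ to $P_{ss}$, and at least $L/4$ when $\|(s,vt)\|\ge4a$. The second contributes only in that region, and at most $BC_1/(vJ)\le L/4$ in absolute value. Thus $0\le P_{ss}\le L$. Using $Lv=C_0B/J$, we find
\[
|P_t|\le CBae^J,\qquad|P_{st}|\le CB,\qquad|P_{tt}|\le\frac{Lv^2}2+\frac{C_1Bv}{J}\le\frac{CB^2}{LJ^2}.
\]
Together with $Je^J\le e^{2J}$ and the boundedness of $\nabla\Omega$ and $\nabla\Pi$, this proves (a) for $P$. At the points in (b), $\|(s,vt)\|\le a$, so $P_s=-Bt=-\mu s$.

Next choose $\psi\in C^1(\real)$ with $0\le\psi'\le1$, equal to $0$ on $(-\infty,0]$ and to $(1+\mu/L)\rho$ on $[(1+2\mu/L)\rho,\infty)$. Define
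\[
Q(s,t)=L\Big(\frac{s^2}2-\int_0^{s+vt}\psi(s')\,ds'\Big).
\]
Then $Q_s=L(s-\psi(s+vt))$, and
\[
0\le Q_{ss}\le L,\qquad|Q_t|\le7Lv\rho,\qquad|Q_{st}|\le Lv,\qquad|Q_{tt}|\le Lv^2 .
\]
This gives (a) for $Q$ and the first part of (c). For $t\ge J\ell$ we have $vt\ge2\mu\rho/L$, so $Q_s(\rho,t)=-\mu\rho$.
\end{proof}

\subsection{The hard costs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bounds remain. Below, $\gamma\in(0,1]$ and $c_0>0$ are sufficiently small absolute constants.

\emph{Ultimate error.} Let $J=\lceil\nu/2\rceil\ge1$ and $T=2J\ell$, and define $\rho>0$ by
\[
\rho^2=c_0\min\big\{K_1\tau e^{-2J},\ K_2^2\tau^2,\ J^2\kappa K_3\tau^2\big\}.
\]
We have $J\ge\nu/2$ and $\sqrt\Lambda\,e^{-J}\ge(e^\nu-1)e^{-1-\nu/2}\ge\nu/e$. Since $K_1\tau=\Lambda\kappa K_3\tau^2$, it follows that $\rho^2\ge c\,\Phi_\ult$.

Take $P,Q$ from Lemma~\ref{lem:scalar}, and $H,\bb$ from Lemma~\ref{lem:krylov} with $D=Tp$. For $\z=(s,u,\w)$, let
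\[
G(\z,t)=P(s,t)+Q(u,t)+\tfrac12\w^\top H_J\w-\gamma\rho^2\,\beta\Big(\frac u\rho-1\Big)\sum_{i=1}^J\beta\Big(\frac s\rho-J-i\Big)\,h\Big(\frac{\bb_i^\top\w}{\rho}\Big).
\]
The last term does not depend on time. Its summands have disjoint supports, so its Hessian has norm at most $C\gamma\le\frac18$. By Lemma~\ref{lem:scalar}(a), condition~\eqref{eq:G1} holds for some $R$, and~\eqref{eq:G2} holds by the choice of $\rho$ and $\ell\ge\tau$. So $G$ is a template.

At the times $k_i=(J+i)\ell\le T$, $i=1,\dots,J$, we have
\[
\z^\star(k_i)=\big((J+i)\rho,\ \rho,\ \gamma\rho\,\w_i^\circ\big).
\]
Indeed, near this point both active factors $\beta$ equal $1$, so Lemma~\ref{lem:scalar}(b),(c) give stationarity in $s$ and $u$. The argument of $h$ is $\gamma\,\bb_i^\top\w_i^\circ\in[0,1/\mu]$, where $h'=1$. Stationarity in $\w$ therefore reads $(\mu I+H_J)\w=\gamma\rho\,\bb_i$, which holds.

Now consider any span run. If $u=0$, $\w=0$ and $t\le0$, then $\nabla_\z G$ and $\nabla_{\z t}G$ point along the $s$-axis, by Lemma~\ref{lem:scalar}(c) and because $\beta(u/\rho-1)$ vanishes near $u=0$. By induction, $\mathcal V_0$ lies in the $s$-axis. At most $Tp$ further operations occur up to time $T$. In each of them, the $\w$-components of the new vectors lie in $\operatorname{span}\{H_J\w,\bb_1,\dots,\bb_J\}$. Hence $\mathcal V_T\subseteq\real^2\times\mathcal W$ for a subspace $\mathcal W$ as in Lemma~\ref{lem:krylov}, with $N=J$ and $D/N=2\ell p$. For some $i$, therefore,
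\[
\dist(\z^\star(k_i),\mathcal V_{k_i})\ge\gamma\rho\,\theta^{1+2\ell p}/(4\mu).
\]
By Lemma~\ref{lem:embed} and~\eqref{eq:theta}, in a sufficiently large dimension every algorithm has a cost in $\mathcal F_n$ on which $e_k\ge c\,e^{-Cp/\sqrt\kappa}\Phi_\ult$ at least once in every episode. This proves the first lower bound.

\emph{Average error.} Let $\rho^2=c_0\Phi_\avg$, and let $S$ be given by Lemma~\ref{lem:embed} for $R=\rho$. Put $N=S$ and $T=4\ell(N+1)$. Take $H,\bb$ from Lemma~\ref{lem:krylov} with $D=3\ell p$, and let
\[
G(\w,t)=\tfrac12\w^\top H_N\w-\gamma\rho^2\sum_{i=1}^N\beta\Big(\frac t{4\ell}-i\Big)\,h\Big(\frac{\bb_i^\top\w}{\rho}\Big).
\]
At most one summand is active at any time. So~\eqref{eq:G1} holds with $R=\rho$, and
\[
|\nabla_tG|\le C\rho^2/\ell,\qquad\|\nabla_{\w t}G\|\le C\rho/\ell,\qquad|\nabla_{tt}G|\le C\rho^2/\ell^2 .
\]
These bounds imply~\eqref{eq:G2}. As above, the minimizer is $\gamma\rho\,\w_i^\circ$ whenever $|k-4\ell i|\le\ell$.

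In any span run, the projection of $\mathcal V_k$ onto block $i$ is $\{0\}$ for $k\le4\ell i-2\ell$. Each later operation adds to this projection only combinations of $\bb$ and one vector $H\w'$, with $\w'$ in the current projection. At most $3\ell p$ such operations occur by time $4\ell i+\ell$. Lemma~\ref{lem:krylov} for a single block, Lemma~\ref{lem:embed} and~\eqref{eq:theta} give
\[
e_k\ge c\,e^{-Cp/\sqrt\kappa}\Phi_\avg\qquad\text{whenever }|k-4\ell i|\le\ell,\quad1\le i\le N .
\]
There are at least $2\ell N$ such samples in each episode, and an episode has length $T+2S\le10\ell N$. Averaging proves the second lower bound.
\end{proof}

\begin{rem}[Ultimate versus average error]
{\rm Let $p\le3\sqrt\kappa$ and $\Lambda\ge1$, and let $K_2$ be large enough to be inactive in~\eqref{eq:Phi}. Then $\mathcal E_\ult/\mathcal E_\avg$ has order $\kappa\ln^2(2+\Lambda)$. Thus errors far above the optimal average cannot be avoided, although for Algorithm~\ref{alg} they must be rare. Theorem~\ref{thm:main} also shows that access to $\nabla_tf$ and $\nabla_{\x t}f$, which drive the first-order prediction steps of~\cite{RMK,RK}, does not improve the order of either minimax error.}
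\end{rem}

\section{Example}
We evaluate the guarantees on a simple cost; the numbers below are bounds, not simulation results. Let
\[
f(x,t)=\frac{M+m}4x^2+\frac{M-m}2\cos(x-t),\qquad x\in\real .
\]
It satisfies both assumptions with $K_1=K_2=K_3=(M-m)/2$. Here $K_2^2/m=(\kappa-1)K_3/2$, so for large $\kappa$ the $K_3$ term of Theorem~\ref{thm:avg} improves on the $K_2$ term by a factor of order $\kappa$, for every $\delta$.

Take $m=1$, $M=10^4$, $\delta=10^{-6}$ and $p=1$. The ultimate bound of~\cite[Theorem IV.1]{RMK} exceeds $9\times10^5$. For Algorithm~\ref{alg}, Lemma~\ref{lem:track} bounds the ultimate error by $6.1$ using $K_1$ and by $1.6$ using $K_2$. Using $K_3$, Theorem~\ref{thm:avg} bounds the average error by $4.1\times10^{-4}$.

\section{Conclusion}
We determined the optimal ultimate and average cost errors for the class of streaming costs studied in~\cite{RMK}. For $\kappa\ge2$ and up to $3\sqrt\kappa$ oracle calls per sample, both are now known to within absolute constants. For larger budgets they decay exponentially in $p/\sqrt\kappa$, and our bounds leave the constant in that exponent open. A bound on the second time derivative improves both errors, but its term in the ultimate error is larger by the condition number times a squared logarithm. The upper bounds hold in every dimension. The lower bounds concern deterministic algorithms and use a large dimension that depends on the parameters. Fixed dimensions and randomized algorithms remain to be studied.

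\end{document}
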